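# Limits to the accuracy of the phylogenetic lasso for evolutionary shifts in Ornstein–Uhlenbeck models

Claude

*Autonomous unpublished manuscript*

## Summary

**1.** The phylogenetic lasso of Khabbazian *et al.* (2016) replaces a search over shift configurations by an $\ell_1$ penalty. We ask how far its accuracy can be improved by weighting the branches differently. We consider one trait, a binary ultrametric tree with $n$ tips, known covariance parameters, and weights that do not depend on the trait values. Error is measured by the squared Mahalanobis distance between fitted and true means.

**2.** For $k$ shifts, with $k\ge3$ and $n/k$ large, we construct a tree on which every weighting has worst-case error of order at least $n^{1/3}k^{2/3}$. The bound holds along the whole solution path, and also after maximum likelihood refitting. Exhaustive search has expected error $O(k\log n)$.

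**3.** Both exponents are sharp. On every tree, explicit weights depending on $k$ attain this order up to a factor $(\log n)^{2/3}$.

**4.** On Yule and coalescent trees, the published penalty can have error of order $n$ with a single shift. Standardizing it gives expected error $O(k\log^2n)$ on these trees, for any $k$ shifts.

**Key-words:** adaptation, electrical network, lasso, lower bound, phylogenetic comparative method, regularization

## Introduction

Ornstein–Uhlenbeck (OU) models with several optima are a standard way to study adaptation from comparative data (Hansen 1997; Butler & King 2004). When the shifts in optimum are not placed in advance, their positions can be sought by stepwise search, Bayesian sampling or Expectation-Maximization (Ingram & Mahler 2013; Uyeda & Harmon 2014; Bastide, Mariadassou & Robin 2017). Khabbazian *et al.* (2016) gained a great deal of speed with the phylogenetic lasso, the core of their method ℓ1ou. Its accuracy has been studied by simulation, where it varies with tree shape and shift position (Zhang, Kenney & Ho 2022). We know of no bound on its error.

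Existing lasso theory does not supply one. Zhang, Wainwright & Jordan (2017) built design matrices on which every weighted lasso predicts poorly. In our units, their bound reaches order $n$ with two large coefficients, but their designs do not come from trees. Fan & Guan (2018) proved a lower bound of order $\sqrt{kn}/\log^5n$ for equally weighted change points along a chain. Ortelli & van de Geer (2018), extending Dalalyan, Hebiri & Lederer (2017), gave upper bounds on certain trees in terms of the spacing between changes. These results on graphs assume independent observations at every vertex. On a phylogeny, only the tips are observed, and they are correlated.

We determine here the best worst-case error that any weighting of the phylogenetic lasso can guarantee, up to a factor $(\log n)^{2/3}$. The answer is a cube-root law. For a fixed number of shifts, no phylogeny is as bad as the worst general design, but some keep every weighted lasso polynomially far from exhaustive search. The next section states the two bounds. We then examine the published penalty on Yule and coalescent trees. Proofs are in Appendices S1–S4.

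We take the covariance parameters as known, so that the errors described below cannot be blamed on their estimation. Our results concern the lasso criterion and its refit. They constrain the backward selection step of ℓ1ou only through the size of the configurations from which it must start.

## Bounds for lasso-based shift detection

### THE MODEL AND THE WEIGHTED LASSO

All trees are rooted, binary and ultrametric, with positive branch lengths and $n\ge2$ tips. For a branch $b$, let $a_b$ be the age of its parent node and $\mathbb 1_b$ the indicator of its descendant tips. The data are

$$Y=\mu+\varepsilon,\qquad \mu=\beta_0\mathbb 1+\sum_b\delta_b\mathbb 1_b,\qquad \varepsilon\sim N(0,\Sigma).\qquad\text{eqn 1}$$

A shift $\beta_b$ in the optimum gives $\delta_b=(1-e^{-\alpha a_b})\beta_b$. The matrix $\Sigma$ is the OU covariance, with a fixed or stationary root, adaptation rate $\alpha$ and $\sigma^2=1$. We allow $\alpha=0$, meaning Brownian motion with a fixed root. A mean *has at most $k$ shifts* if it can be written with at most $k$ nonzero $\delta_b$.

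Write $\|y\|_\Sigma^2=y'\Sigma^{-1}y$. The *loss* of an estimate $\nu$ is $\|\nu-\mu\|^2_\Sigma$, which is twice the Kullback–Leibler divergence. Its expectation is the *risk*. Giving every species its own mean has risk $n$. Least squares over all $k$-shift configurations has risk $O(k\log n)$ on every tree (Raskutti, Wainwright & Yu 2011).

Given finite weights $w_b\ge0$, which may depend on the tree, $\alpha$ and $k$ but not on $Y$, the *weighted phylogenetic lasso* minimizes

$$\frac12\Big\|Y-\beta_0\mathbb 1-\sum_b\delta_b\mathbb 1_b\Big\|_\Sigma^2+\lambda\sum_bw_b|\delta_b|.\qquad\text{eqn 2}$$

A solution has a fitted mean $\hat\mu$ and a configuration $A=\{b:\hat\delta_b\ne0\}$. Its *refit* $\tilde\mu$ is the maximum likelihood mean with shifts restricted to $A$.

The *published* weights, from eqns 4 and 6 of Khabbazian *et al.* (2016), are $w_b=1/(1-e^{-\alpha a_b})$, or $1/a_b$ when $\alpha=0$. The *standardized* weights are $w_b=\sqrt{I_b}$, where

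$$I_b=\min_t\|\mathbb 1_b-t\mathbb 1\|_\Sigma^2$$

is the Fisher information for a single shift on $b$ when the intercept is unknown.

Two features of the tree enter our bounds. The *depth* $D$ is the largest number of branches between the root and a tip. For the second, give a node of age $a$ the *height* $(1-e^{-2\alpha a})/(2\alpha)$, or $a$ when $\alpha=0$. This is the usual rescaling from OU to Brownian covariance (Ho & Ané 2014). With $\tau_b$ the height of the parent node of $b$, the *crowding* is

$$\kappa=\max_b I_b\tau_b .$$

It lies between $1/2$ and $n$ (Lemma 1), and it is large when many lineages arise in quick succession. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

### A LOWER BOUND FOR ALL WEIGHTS

We say that the lasso path *fails at level $R$* if both of the following hold for every $\lambda\ge0$ and every solution of (2).

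1. The fit $\hat\mu$ and the refit $\tilde\mu$ both have loss at least $R$.
2. Either $|A|\ge R/(10\log n)$, or every mean with shifts restricted to $A$ has loss at least $R$.

The first property cannot be avoided by any rule for choosing $\lambda$, even one that knows $\mu$. The second says that pruning can help only if it starts from a large configuration.

**Theorem 1.** *There is a universal constant $M_0$ with the following property. Let $\alpha\ge0$, $k\ge3$ and $M_0\le M\le(n/k)^{2/3}$. There is a tree with $n$ tips and $\kappa\le M$ such that, for every choice of weights, some mean with at most $k$ shifts makes the lasso path fail at level $ck\sqrt M$ with probability at least $0.9$.*

Taking $M=(n/k)^{2/3}$ gives the level $cn^{1/3}k^{2/3}$.

The tree consists of about $n/M$ recent, ladder-shaped radiations of about $M$ species each. To avoid fitting noise in a ladder, the lasso needs thresholds of order at least $\sqrt M$ on its central branches and at least $1$ on its terminal branches. Three shifts can displace about $\sqrt M$ consecutive species by a fraction of a standard deviation while staying below all these thresholds. Missing them costs about $\sqrt M$. Lowering the thresholds instead costs a constant per ladder, or about $n/M$ in total. The two costs, $k\sqrt M$ and $n/M$, meet at $M=(n/k)^{2/3}$.

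### WEIGHTS THAT ATTAIN THE BOUND

**Theorem 2.** *Consider any tree, any $\alpha\ge0$ and any $k\ge1$, and let $\lambda=10\sqrt{\log n}$. The following bounds hold for every mean with at most $k$ shifts.*

*(a) With standardized weights, the risk of $\hat\mu$ is at most $Ck\min\{\sqrt\kappa\,\log n,\ D^2\}$.*

*(b) With suitable weights, depending only on the tree, $\alpha$ and $k$, the risk of $\hat\mu$ is at most $C(nk^2\log^2n)^{1/3}$.*

No condition is placed on the size, spacing or identifiability of the shifts. The weights in (b) leave some branches unpenalized, chosen to cut the tree into parts of at most about $(n/(k\log n))^{2/3}$ tips. They are standardized within each part.

Together, the theorems show that for $3\le k\le cn$,

$$c\,n^{1/3}k^{2/3}\ \le\ \sup_{\text{trees}}\ \inf_{w,\lambda}\ \sup_{\mu:\ \le k\text{ shifts}}\ \mathbb E\|\hat\mu-\mu\|_\Sigma^2\ \le\ C\,n^{1/3}k^{2/3}(\log n)^{2/3}.\qquad\text{eqn 3}$$

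They also show when standardizing is enough. Over trees with crowding at most $M$, for $M$ and $k$ as in Theorem 1, no weighting improves on the worst-case risk of the standardized weights by more than a factor $C\log n$.

## Illustration with Yule and coalescent trees

The published weights are of order $1/\tau_b$, up to a common factor. On a terminal branch, the standardized weight is of order $1/\sqrt{\tau_b}$. The published criterion therefore penalizes young branches too heavily. Recall that a *cherry* is a pair of sister tips.

**Theorem 3.** *Suppose that the youngest internal node has height $t_0$, and that at least $q$ cherries have height at least $t_1$. Let $Q=\min(q,t_1/t_0)$. With the published weights, some mean with one shift makes the lasso path fail at level $Q/800$, with probability tending to $1$ as $Q\to\infty$.*

**Corollary.** *Fix $\alpha\ge0$ and $\epsilon>0$. Draw the tree from Kingman's coalescent, or from a unit-rate Yule process stopped just before it reaches $n+1$ tips. For large $n$, with probability at least $1-\epsilon$, the tree has both of the following properties.*

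*(a) Some mean with one shift makes the published lasso path fail at level $c_{\alpha,\epsilon}\,n$ with probability at least $1-\epsilon$, where $c_{\alpha,\epsilon}>0$.*

*(b) For every $k\ge1$, the standardized lasso with $\lambda=10\sqrt{\log n}$ has risk at most $Ck\log^2n$ for every mean with at most $k$ shifts.*

In the worst case on these trees, the published criterion is thus no better, up to a constant, than giving each species its own mean.

## Discussion

The phylogenetic lasso loses accuracy for two different reasons. The first is the scale of its penalty, which can be corrected by using the weights $\sqrt{I_b}$. These are cheap to obtain, because $1/I_b$ is a sum of effective resistances (Appendix S1), all of which can be computed in two traversals of the tree. On Yule and coalescent trees, this lowers the worst-case risk for one shift from order $n$ to $O(\log^2n)$.

The second is that the lasso compares the evidence on each branch with a separate threshold. In a rapid ladder-shaped radiation, a few shifts can be strongly supported together although none stands out alone. By (3), no choice of weights removes this limitation. Methods that evaluate nearby shifts jointly, or that adapt the weights to the trait values, are not subject to our lower bound.

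The constants in Theorem 1 are very conservative, so it should be read as a statement about growth rates. We have not closed the factor $(\log n)^{2/3}$ in (3), nor treated several traits or an estimated $\alpha$. It also remains open how much accuracy backward selection can recover from the large configurations that our definition of failure allows.

## Supporting Information

### Appendix S1. The lasso as a flow problem

Let $\ell_b$ be the difference in height between the two ends of $b$. A *flow* $f$ assigns numbers $f_i$ summing to zero to the tips, and gives each branch the sum $f_b$ over its descendant tips. We identify each tip with its terminal branch. Flows form a Euclidean space $V$ of dimension $n-1$, with

$$\langle f,f'\rangle=\sum_b\ell_bf_bf'_b .$$

We call $\|f\|^2$ the *energy*, as for an electrical network with resistances $\ell_b$ (Lyons & Peres 2016, ch. 2). Define $x_b\in V$ by $\langle x_b,f\rangle=f_b$ for all $f\in V$. Let $P_A$ be the orthogonal projection onto the span of $\{x_b:b\in A\}$.

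Up to an additive constant, $\Sigma_{ij}$ is the sum of $\ell_b$ over the branches ancestral to both $i$ and $j$. Hence $\operatorname{Var}(\sum_if_i\varepsilon_i)=\|f\|^2$. The map $\Phi(y)=\sum_iy_ix_i$ therefore sends $\mathbb 1$ to $0$, $\mathbb 1_b$ to $x_b$, and $\varepsilon$ to a standard Gaussian vector $g$ in $V$. Moreover,

$$\|\Phi y\|^2=\max_{f\ne0}\frac{(\sum_if_iy_i)^2}{\|f\|^2}=\min_t\|y-t\mathbb 1\|_\Sigma^2 .$$

The loss of any $\nu$ is thus at least $\|\Phi(\nu-\mu)\|^2$. For $\hat\mu$, whose intercept is unpenalized, the difference is a $\chi^2_1$ variable. From now on we work in $V$ and omit $\Phi$, so that $Y=\mu+g$. In particular $I_b=\|x_b\|^2$, and $1/I_b$ is the least energy of a flow with $f_b=1$.

Let
$$K=\{f\in V:|f_b|\le w_b\text{ for all }b\}.$$
The optimality conditions for (2) say that the residual $r=Y-\hat\mu$ is the projection of $Y$ onto $\lambda K$, and that $|r_b|=\lambda w_b$ for all $b\in A$ (e.g. Tibshirani & Taylor 2012).

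**Lemma 1.** *If $b$ has $n_b$ descendant tips, then $1/(2\tau_b)\le I_b\le\min(1/\ell_b,\ n_b/\tau_b)$. For distinct tips, $\langle x_i,x_j\rangle\le0$.*

*Proof.* A unit flow along a path from a tip below the sister of $b$ to a tip below $b$ has energy $2\tau_b$. Conversely, suppose that $f_b=1$. Then $\|f\|^2\ge\ell_b$. At each height below $\tau_b$, at most $n_b$ lineages carry this unit, so their squared flows sum to at least $1/n_b$. Integrating over heights gives $\|f\|^2\ge\tau_b/n_b$.

For the last claim, let $U$ be the harmonic potential equal to $-1$ at tip $i$ and $0$ at the other tips. Its currents $\{U(\text{parent})-U(\text{child})\}/\ell_b$ form a flow, which equals $x_i$ by summation by parts. The maximum principle gives $U\le0$, so the current at any other tip is nonpositive. ∎

**Lemma 2.** *Outside an event whose probability tends to $0$ as $n\to\infty$, the path fails at level $R>0$ provided that every solution, for every $\lambda$, satisfies at least one of*

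$$\text{(O)}\quad\|\hat\mu\|\ge\|\mu\|+\sqrt R,\qquad\qquad\text{(M)}\quad\|\mu-P_A\mu\|^2\ge R.$$

The two cases correspond to overfitting and to missed shifts.

*Proof.* There are at most $(2n)^a$ sets of $a$ branches, and $\mathbb P(\chi^2_a>t)\le2^{a/2}e^{-t/4}$. By a union bound, $\|P_Ag\|^2\le10|A|\log n$ for all $A$, with probability tending to $1$.

Under (M), every mean with shifts restricted to $A$ has loss at least $R$, which gives both properties.

Suppose that (O) holds. Since $0\in\lambda K$, we have $\langle r,\hat\mu\rangle\ge0$. As $\tilde\mu=P_AY$, it follows that $\langle\tilde\mu,\hat\mu\rangle=\langle Y,\hat\mu\rangle\ge\|\hat\mu\|^2$, so $\|\tilde\mu\|\ge\|\hat\mu\|$. Both losses are then at least $R$. Also $\|P_Ag\|\ge\|\tilde\mu\|-\|\mu\|\ge\sqrt R$, so $|A|\ge R/(10\log n)$. ∎

### Appendix S2. Proof of Theorem 1

We balance overfitting in many blocks against missed signal in a few, as Zhang, Wainwright & Jordan (2017) did for their designs (see also Bellec 2018). Throughout, $M$ is large, and $o(1)$ tends to zero as $M\to\infty$, uniformly in $n$, $k$ and the weights.

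**Step 1: the tree.** Multiplying all heights by a constant leaves $\kappa$ unchanged, and only rescales the means and weights. We may therefore ignore the constraint that heights lie below $1/(2\alpha)$.

Let $m$ be the largest multiple of $4$ not exceeding $M$, and let $q=\lfloor n/m\rfloor$ and $\rho=\lfloor\sqrt m\rfloor$. Then $q\ge k\sqrt M/2$. Form $q$ ladders (caterpillar trees) of $m$ tips each, with internal nodes at heights $1,\ 1+m^{-2},\ 1+2m^{-2},\dots$. Any remaining tips form one smaller ladder or a single tip. Join these pieces by a binary backbone whose nodes have heights in $\{2n,4n,8n,\dots\}$.

Every ladder has a stem of length at least $n$. Stems and backbone branches have $\ell_b\ge\tau_b/2$, and all other branches have $n_b\le m$. So $\kappa\le m$ by Lemma 1.

For $j\le q$, let $V_j$ be the space of flows supported within ladder $j$, stem excluded. These spaces are mutually orthogonal. A superscript $j$ denotes projection onto $V_j$, and $K_j=K\cap V_j$. Write $\bar x_b$ and $\bar I_b$ for $x_b$ and $I_b$ computed in the ladder alone.

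Terminal branches have length between $1$ and $2$, so $1/4\le\bar I_b\le1$ for them. Let $e_i$ be the internal branch of a ladder that has $i$ descendant tips. Send a unit flow evenly from the $m/4$ tips attached highest to the $m/4$ attached lowest. Its energy is at most $16/m+1/m$, so

$$\bar I_{e_i}\ge m/17\qquad(m/4\le i\le3m/4).\qquad\text{eqn 4}$$

**Step 2: three shifts that are weak on every branch.** Let $m/4\le i\le3m/4-2\rho$. The *window* between $e_i$ and $e_{i+2\rho}$ consists of the $2\rho$ terminal and $2\rho-1$ internal branches strictly between them. Each ladder has at least $\rho/5$ disjoint windows.

Let $u$ be the flow of least energy that is supported in a given window and equals $\rho$ on $e_{i+\rho}$. Any flow vanishing on $e_i$, $e_{i+\rho}$ and $e_{i+2\rho}$ restricts to a flow in the window, and is orthogonal to $u$ by minimality. So $u$ lies in the span of the three corresponding vectors $x_b$: it is a mean with at most three shifts. We claim that

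$$2\rho\le\|u\|^2\le5\rho,\qquad |u_b|\le21\,\bar I_b^{1/2}\ \text{ in the window}.\qquad\text{eqn 5}$$

The terminal values of $u$ sum to $\rho$ in the lower half of the window and to $-\rho$ in the upper half. This gives $\|u\|^2\ge2\rho$ by Cauchy–Schwarz. The flow with terminal values $\pm1$ gives $\|u\|^2\le5\rho$.

Next, $u$ is orthogonal to the path flow between any two tips $b,b'$ of the same half. The internal branches have total length at most $1/m$, so
$$|\ell_bu_b-\ell_{b'}u_{b'}|\le m^{-1/2}\|u\|\le1.$$
Each half has a tip with $\ell_bu_b^2\le5$, and hence with $|\ell_bu_b|\le\sqrt{10}$. Thus $|u_b|\le5$ on terminal branches and $|u_b|\le5\rho$ on internal ones. With (4), this proves (5).

**Step 3: the ladders nearly decouple.** Fix $\lambda$. Let $p_j$ be the projection of $Y^j$ onto $\lambda K_j$, and let $\phi_j$ be the value of $r$ on the stem of ladder $j$. We claim that, within the ladder, $r-p_j$ is a sum of path flows between its root and its tips, of total amount $|\phi_j|$.

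By flow decomposition, $r-p_j$ is such a sum plus a sum $\pi\in V_j$ of tip-to-tip path flows, where every path agrees in sign with $r-p_j$ on each branch it uses. On each branch of the ladder, $r-\pi$ and $p_j+\pi$ then lie between $p_j$ and $r$. So $r-\pi\in\lambda K$ and $p_j+\pi\in\lambda K_j$. The projection inequalities give
$$\langle Y-r,\pi\rangle\ge0\ge\langle Y-p_j,\pi\rangle,$$
whence $\langle r-p_j,\pi\rangle\le0$. Agreement in sign gives $\langle r-p_j,\pi\rangle\ge\|\pi\|^2$. Therefore $\pi=0$, as claimed.

Root-to-tip paths in a ladder have length at most $2$. Consequently,

$$|r_b-(p_j)_b|\le|\phi_j|\ \text{ in ladder }j,\qquad\|r^j-p_j\|\le\sqrt2\,|\phi_j|.\qquad\text{eqn 6}$$

Also $n\sum_j\phi_j^2\le\|r\|^2\le\|Y\|^2$. The mean chosen below has $\|\mu\|\le\sqrt n/2$. So, with probability $1-o(1)$,

$$\sum_j\phi_j^2\le4\quad\text{for all }\lambda.\qquad\text{eqn 7}$$

**Step 4: the critical penalty and the mean.** For standard normal $Z$, let $\psi(s)=\mathbb E(|Z|-s)_+^2$, and put $\eta=\psi(11)/2$. Let $d_j(\lambda)$ be the distance from $g^j$ to $\lambda K_j$, and let $\Delta(\lambda)^2=\sum_jd_j(\lambda)^2$.

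The function $\mathbb E\Delta(\lambda)^2$ is continuous and nonincreasing, and equals $q(m-1)$ at $\lambda=0$. Choose $\lambda_0$ with $\mathbb E\Delta(\lambda_0)^2=\eta q$. If there is none, set $\lambda_0=\infty$ and $\mu=0$; only Step 5 is then needed.

If $\lambda_0$ is finite, at least $q/2$ ladders satisfy $\mathbb Ed_j(\lambda_0)^2\le2\eta$. Select $\lfloor k/3\rfloor$ of them. In a selected ladder, put
$$z_b=g^j_b/\bar I_b^{1/2},\qquad \xi_b=\lambda_0w_b/\bar I_b^{1/2}.$$
Each $z_b$ is standard normal. By Cauchy–Schwarz, $d_j(\lambda_0)\ge(|z_b|-\xi_b)_+$. Hence $\psi(\xi_b)\le\psi(11)$, so $\xi_b\ge11$ on every branch.

On terminal branches $\ell_b\bar I_b\ge1/2$ by Lemma 1, so
$$d_j(\lambda_0)^2\ge\tfrac12\sum_{b\text{ terminal}}(|z_b|-\xi_b)_+^2 .$$
Taking expectations gives $\sum_{b\text{ terminal}}\psi(\xi_b)\le4\eta\le1$. We can therefore choose a window $W_j$ with

$$\sum_{b\in W_j\text{ terminal}}\psi(\xi_b)\le5/\rho.\qquad\text{eqn 8}$$

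Let $u_j$ be its flow from Step 2. Set $\mu=h\sum_ju_j$, summed over the selected ladders, with $h=\sqrt\eta/100$. This mean is nonrandom and has at most $k$ shifts. By (5) and $q\ge k\rho/2$, it satisfies $\|\mu\|\le\sqrt{\eta q}/50$.

**Step 5: small penalties overfit.** The variable $\Delta(\lambda)$ is a 1-Lipschitz function of $g$, so its variance is at most $1$ by the Gaussian Poincaré inequality. For each finite $\lambda\le\lambda_0$, Chebyshev's inequality gives $\Delta(\lambda)\ge\sqrt{\eta q}/2$ with probability $1-o(1)$. These events are nested, so they hold simultaneously with that probability. By (6) and (7),

$$\|\hat\mu\|\ge\Big(\sum_j\|Y^j-r^j\|^2\Big)^{1/2}\ge\Big(\sum_j\|Y^j-p_j\|^2\Big)^{1/2}-3\ge\Delta(\lambda)-\|\mu\|-3 .$$

For large $M$, (O) therefore holds for all $\lambda\le\lambda_0$ with $R=\eta q/16\ge ck\sqrt M$.

**Step 6: most windows are hidden.** Call a selected ladder *hidden* if $d_j(\lambda_0)\le1$ and $|z_b|+7\le\xi_b$ for all $b\in W_j$. We show that this has probability at least $0.99$.

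First, $\mathbb P\{d_j(\lambda_0)>1\}\le2\eta<0.001$.

For the terminal branches, both $\log\mathbb P(|Z|>s-7)$ and $\log\psi(s)$ are asymptotic to $-s^2/2$. So $\mathbb P(|Z|>s-7)\le C\psi(s)^{3/4}$ for all $s\ge0$. By (8) and Hölder's inequality, the probability that some terminal branch violates the condition is at most $C(2\rho)^{1/4}(5/\rho)^{3/4}=o(1)$.

For the internal branches, it suffices that $|z_b|\le4$. Let $e_i$ be the lower boundary of the window. The difference $\bar x_b-\bar x_{e_i}$ is a sum of at most $2\rho$ tip vectors, so its squared norm is at most $2\rho$ by Lemma 1. With (4),
$$\operatorname{Var}(z_b-z_{e_i})\le4\|\bar x_b-\bar x_{e_i}\|^2/\bar I_{e_i}\le136/\sqrt m .$$
A union bound gives $\max_b|z_b-z_{e_i}|\le1$ with probability $1-o(1)$. Finally, $\mathbb P(|z_{e_i}|>3)<0.003$.

By Markov's inequality, at least half of the selected ladders are hidden, with probability at least $0.98$.

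**Step 7: large penalties miss the hidden windows.** Let $\lambda\ge\lambda_0$, let ladder $j$ be hidden, and let $v$ be the projection of $g^j$ onto $\lambda K_j$. Since $\|g^j-v\|\le d_j(\lambda_0)\le1$,
$$|v_b|\le\lambda w_b-6\bar I_b^{1/2}\qquad(b\in W_j).$$
As $21h\le1$, (5) shows that adding $hu_j$ leaves a margin of at least $5\bar I_b^{1/2}$ on $W_j$. It changes nothing outside $W_j$.

So $v+hu_j$ lies in $\lambda K_j$ and has the same tight constraints as $v$, hence the same normal cone. That cone contains $g^j-v$. It follows that $v+hu_j$ is the projection $p_j$ of $Y^j=g^j+hu_j$. By (6), (7) and $\bar I_b\ge1/4$,
$$|r_b|\le\lambda w_b-\tfrac52+2<\lambda w_b\qquad(b\in W_j).$$

Thus $A$ contains no branch of $W_j$, and $u_j$ is orthogonal to $x_b$ for every $b\in A$. The $u_j$ are mutually orthogonal, so
$$\|\mu-P_A\mu\|^2\ge\sum_{j\text{ hidden}}h^2\|u_j\|^2\ge h^2\rho\lfloor k/3\rfloor\ge ck\sqrt M .$$
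This is (M). All the events used hold together with probability at least $0.98-o(1)$, and Lemma 2 completes the proof. ∎

### Appendix S3. Proof of Theorem 2

In Lemmas 3 and 4 the weights are standardized, so that $w_b=\|x_b\|$. Call a branch *heavy* for a flow $f$ if $|f_b|>\frac34w_b$.

The first lemma combines the subgradient bound for denoising (see Oymak & Hassibi 2016) with the projection of the noise used by Dalalyan, Hebiri & Lederer (2017).

**Lemma 3.** *Let $\mu$ have its shifts in $S$, and let $f$ maximize $\langle\mu,\cdot\rangle$ over $K$. Let $H$ consist of $S$ and the heavy branches of $f$. If $\lambda\ge10\sqrt{\log n}$, then*
$$\mathbb E\|\hat\mu-\mu\|^2\le2\lambda^2\|f\|^2+2|H|+3.$$

*Proof.* If $v$ maximizes $\langle\mu,\cdot\rangle$ over $\lambda K$, the data $\mu+v$ have residual $v$ and fit $\mu$. The fit is a 1-Lipschitz function of the data, so $\|\hat\mu-\mu\|\le\|g-v\|$.

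Let $g'=g-P_Hg$. This flow vanishes on $H$, and each $g'_b$ is centred normal with variance at most $w_b^2$. Let $E$ be the event that $|g'_b|\le\lambda w_b/4$ for all $b$. Then $\mathbb P(E^c)\le2ne^{-\lambda^2/32}\le2/n^2$.

On $E$, take $v=\lambda f+g'$. It lies in $\lambda K$ and agrees with $\lambda f$ on $S$, so it is a maximizer. On $E^c$, take $v=\lambda f$. We obtain
$$\mathbb E\|\hat\mu-\mu\|^2\le2\lambda^2\|f\|^2+2\,\mathbb E\|P_Hg\|^2+2\,\mathbb E(\|g\|^2;E^c).$$
Here $\mathbb E\|P_Hg\|^2\le|H|$. The last term is at most $3$ by Cauchy–Schwarz, since $\mathbb E\|g\|^4\le n^2$. ∎

The value $\langle\mu,f\rangle$ depends only on the values of $f$ on $S$, so we may reroute a maximizer elsewhere. Define the *cost* of a flow on a set of branches as its energy there plus the number of heavy branches there. If $|f_b|\le w_b$, branch $b$ contributes energy at most $\ell_bI_b\le1$, and so costs at most $2$.

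**Lemma 4.** *Let $f\in K$, and let $S$ be a set of $k\ge1$ branches.*

*(a) Some flow in $K$ agrees with $f$ on $S$ and has cost at most $Ck\sqrt\kappa$.*

*(b) Some flow in $K$ agrees with $f$ on $S$, has energy at most $CkD$, and has at most $CkD^2$ heavy branches.*

*Proof of (a).* Add a stem above the root, with zero flow and zero weight. We treat clades, then chains, then the whole tree.

*Clades.* We claim that any value $\phi$ on $b$, with $|\phi|\le w_b$, extends down to the tips within the constraints of $K$, at cost at most

$$C(1+|\phi|\sqrt{\tau_b}).\qquad\text{eqn 9}$$

Assume that $\phi>0$, and put $\gamma=1/(4\sqrt{\tau_b})$. By Lemma 1, $2\gamma\le\frac34w_e$ for $e=b$ and for every branch $e$ below it.

Send any amount of at most $2\gamma$ down a single path. This makes no branch heavy and has energy at most $1/4$. Split any larger amount on an internal branch $e$ between its daughters $e'$ and $e''$, giving each at least $\gamma$ and at most its weight. This is possible because both weights exceed $\gamma$, and $w_e\le w_{e'}+w_{e''}$ by the triangle inequality.

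The process ends with at most $\max(1,\phi/\gamma)$ portions. At most twice that many branches carry more than $2\gamma$. This proves (9).

*Chains.* Let $e_0,\dots,e_p$ be consecutive branches leading towards the root. For $1\le j\le p$, let $s_j$ be the sister of $e_{j-1}$ and let $t_j=\tau_{s_j}$, so that $t_1<\dots<t_p$. Keeping $F_0=f_{e_0}$ and $F_p=f_{e_p}$, we reroute $f$ on the chain and its side clades at cost $C\sqrt\kappa$.

Write $\omega_j=w_{s_j}$ and $y_j=\omega_j\sqrt{t_j}$, so that $1/\sqrt2\le y_j\le\sqrt\kappa$. Define an initial and a final segment of $\{1,\dots,p\}$ by
$$J_0=\Big\{j:\sum_{i<j}\omega_i<w_{e_0}\Big\},\qquad J_1=\Big\{j:\sum_{i>j}\omega_i<w_{e_p}\Big\},$$
and let $J=J_0\cup J_1$. The key estimate is

$$\sum_{j\in J}y_j\le5\sqrt\kappa.\qquad\text{eqn 10}$$

If $J_1$ is nonempty, omit its least element. The remaining $y_j$ sum to at most $\sqrt{t_p}\,w_{e_p}\le\sqrt\kappa$. So $J_1$ contributes at most $2\sqrt\kappa$.

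From $J_0$, omit the greatest element, and suppose that $\{1,\dots,j\}$ remains with $j\ge1$. The tips not below $e_0$ are partitioned into the clades of $s_1,\dots,s_j$ and the tips not below $e_j$. The tip vectors $x_i$ sum to zero and have nonpositive inner products. Therefore
$$\Big(\sum_{i\le j}\omega_i\Big)^2<w_{e_0}^2\le\sum_{i\le j}\omega_i^2+w_{e_j}^2\le\sum_{i\le j}\omega_i^2+\frac{\kappa}{t_j}.$$
Cancel the squares and multiply by $t_j$. This gives $\sum_{i\ne i'}y_iy_{i'}\le\kappa$, over indices at most $j$. So $y=\sum_{i\le j}y_i$ satisfies $y^2\le\sqrt\kappa\,y+\kappa$, whence $y\le2\sqrt\kappa$. Thus $J_0$ contributes at most $3\sqrt\kappa$, which proves (10).

If $J=\{1,\dots,p\}$, keep the values of $f$ on the chain. Otherwise, give $e_j$ the value
$$\operatorname{sgn}(F_0)\Big(|F_0|-\sum_{i\le j}\omega_i\Big)_++\operatorname{sgn}(F_p)\Big(|F_p|-\sum_{i>j}\omega_i\Big)_+ .$$
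Take $j^*\notin J$. The first term vanishes for $j\ge j^*-1$, and the second for $j\le j^*$. The end values are therefore preserved. The value on $e_j$ is at most $w_{e_j}$ in magnitude, by the triangle inequality. Conservation gives $s_j$ a value of magnitude at most $\omega_j$, which is zero unless $j\in J$.

In either case, at most $|J|+1\le C\sqrt\kappa$ chain branches carry flow. Extend the flow into the side clades indexed by $J$ as above, and set it to zero in the others. By (9) and (10), this costs at most $C\sum_{j\in J}(1+y_j)\le C\sqrt\kappa$.

*The whole tree.* At most $k-1$ nodes have a branch of $S$ on or below each of their two daughter branches. Let $S'$ consist of $S$, the stem, and the three branches at each such node. Then $|S'|\le4k$.

Keep $f$ on $S'$. The other branches form at most $4k$ pieces. Each piece is either everything below a branch of $S'$, or a chain between two branches of $S'$ together with its side clades. Rerouting each piece separately costs at most $C\sqrt\kappa$, which proves (a).

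*Proof of (b).* Keep $f$ on $S$, on the ancestors of these branches, and on the sisters of all of them. At most $2kD$ branches are kept. Below each kept branch $b$ with no kept daughter, replace $f$ by $f_bx_b/I_b$. That flow equals $f_b$ on $b$, and its energy is at most $1$.

Write $\hat x_e=x_e/w_e$. The new value on a branch $e$ below $b$ has magnitude at most $w_e\langle\hat x_b,\hat x_e\rangle\le w_e$. Here the inner product is nonnegative by Lemma 1, because $-x_b$ is the sum of the tip vectors not below $b$.

Suppose that two heavy branches $e,e'$ below $b$ had disjoint clades. Then
$$\tfrac32<\langle\hat x_b,\hat x_e+\hat x_{e'}\rangle\le\|\hat x_e+\hat x_{e'}\|\le\sqrt2,$$
which is false. The heavy branches below $b$ therefore lie on one path, and there are at most $D$ of them. ∎

*Proof of Theorem 2(a).* Apply Lemma 4 to a maximizer of $\langle\mu,\cdot\rangle$ over $K$, then apply Lemma 3 and add $1$ for the intercept. For the bound in terms of depth, use $D\ge\log_2n$. ∎

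*Proof of Theorem 2(b).* If $k\log n\ge n$, set all weights to zero. The risk is then $n$, which satisfies the bound. Otherwise, let $m=\lceil(n/(k\log n))^{2/3}\rceil\ge2$.

While the part containing the root has more than $m$ tips, cut a lowest branch with more than $m/2$ of those tips below it. This makes at most $2n/m$ cuts, and leaves parts with at most $m$ tips each.

A part with at least two tips spans a binary ultrametric tree, once nodes with a single daughter are suppressed. Its crowding is at most $m$ by Lemma 1. Give each original branch in this spanned tree the standardized weight of the branch that contains it. Give all other branches, including the cut ones, weight zero.

The flows that vanish on the cut branches form the orthogonal sum of the flow spaces of these smaller trees, and $K$ is the product of their constraint sets. The lasso therefore separates into standardized lassos on the parts. Each shift of $\mu$ projects to at most one shift in one part. On the orthogonal complement, which has dimension at most $2n/m$, the error equals the noise.

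Apply Lemmas 3 and 4(a) in each part, taking $f=0$ in parts without shifts. The total risk is at most
$$C\big(1+n/m+k\sqrt m\,\log n\big)\le C(nk^2\log^2n)^{1/3}.\qquad∎$$

### Appendix S4. The published penalty

*Proof of Theorem 3.* The published weights are proportional to $(1+e^{-\alpha a_b})/\tau_b$. After rescaling $\lambda$, we may assume that $1/\tau_b\le w_b\le2/\tau_b$.

The youngest internal node defines a cherry, with terminal branches $b$ and $b'$. Take $\mu=\delta x_b$ with $\|\mu\|^2=Q/400$.

For each of the $q$ cherries of height at least $t_1$, let $\pi_j$ be the path flow of norm $1$ between its two tips. These flows are orthonormal, so the variables $Z_j=\langle g,\pi_j\rangle$ are independent standard normals. Since $\mathbb E(|Z|-1)_+^2>0.15$, the following hold with probability tending to $1$:
$$\sum_j(|Z_j|-1)_+^2\ge q/10,\qquad |g_e|\le\sqrt{QI_e}/6\quad(e=b,b').$$

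Fix $\lambda$. If $\|\hat\mu\|\ge2\|\mu\|$, then (O) holds with $R=Q/800$. Otherwise,
$$\|r-g\|=\|\mu-\hat\mu\|<3\sqrt Q/20 .$$

The constraints on $r$ give $|\langle r,\pi_j\rangle|\le2\sqrt2\,\lambda/\sqrt{t_1}$. If $\lambda\le\sqrt{t_1}/3$, this is at most $1$. Then $\|r-g\|^2\ge q/10$, a contradiction. Hence $\lambda>\sqrt{t_1}/3$. For $e=b,b'$ we have $I_e\le1/t_0$, and so
$$|r_e|\le\Big(\frac16+\frac3{20}\Big)\sqrt{Q/t_0}<\frac{\sqrt{t_1}}{3t_0}<\lambda w_e .$$

Neither branch is therefore in $A$. The path flow $\pi$ of norm $1$ between $b$ and $b'$ is orthogonal to $x_e$ for every other branch $e$. Thus
$$\|\mu-P_A\mu\|^2\ge\langle\mu,\pi\rangle^2=\frac{\delta^2}{2t_0}\ge\frac{\|\mu\|^2}{2}=\frac Q{800}.$$
This is (M), and Lemma 2 applies because $n\ge Q$. ∎

*Proof of the Corollary.* Both models give the tree shape of a random binary search tree. Its depth satisfies $D/\log n\to4.311\ldots$ in probability (Devroye 1986). Part (b) follows from Theorem 2(a).

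For $n\ge5$, the number of cherries has mean $n/3$ and variance $2n/45$ (McKenzie & Steel 2000). It therefore exceeds $n/4$ with probability tending to $1$. Let $t_1$ be the height of the $\lceil n/12\rceil$th youngest internal node. At least $n/6$ cherries then have height at least $t_1$.

The periods with $j$ lineages are independent exponential variables, with rate $j$ for the Yule process and $j(j-1)/2$ for the coalescent. In the Yule case, the age of the chosen node converges in probability to $\log(12/11)$, while the youngest age is $O_P(1/n)$. In the coalescent case, these ages are $(2+o_P(1))/(11n)$ and $O_P(1/n^2)$.

A node of age $a$ has height between $ae^{-2\alpha a}$ and $a$. In both models, then, $t_0/t_1=O_P(1/n)$. Part (a) follows from Theorem 3. ∎
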